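\documentclass[10pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newcommand{\A}{\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\sv}{\sigma_v}
\newcommand{\su}{\sigma_u}
\newcommand{\les}{\lesssim}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Robust Estimation in Stochastic Frontier Models\\ with Vanishing Noise or Inefficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song et al.\ [2017, Comput.\ Statist.\ Data Anal.\ 105, 243--267] showed that the minimum density power divergence estimator of a stochastic frontier model is consistent and asymptotically normal when the parameter space is compact and both error scales are bounded away from zero. We remove all bounds on the scales. Strong consistency persists, without moment conditions. For linear frontiers with bounded inputs, we prove a finite-sample error bound under adversarial contamination that is optimal, up to a constant, at every parameter value. We also obtain the limit laws when the ratio $\lambda$ of the inefficiency scale to the noise scale varies with the sample size $n$. The limit is nonsingular normal exactly when $n^{-1/6}\ll\lambda\ll n$ for half-normal or exponential inefficiency, and when $n^{-1/8}\ll\lambda\ll n$ for truncated-normal inefficiency. Below this range it is a projected normal law, and above it the frontier estimate has a limit driven by a Poisson process.
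\end{abstract}

\section{Introduction}
Stochastic frontier (SF) models, which go back to Aigner et al.\ (1977), explain the gap between observed output and a production frontier by a symmetric noise with scale $\sv$ and a one-sided inefficiency with scale $\su$. Efficiency scores depend heavily on the ratio $\lambda=\su/\sv$, and a few atypical firms can distort its maximum likelihood (ML) estimate. Song et al.\ (2017) therefore applied the minimum density power divergence (MDPD) method of Basu et al.\ (1998). Their consistency and normality theorems assume a compact parameter space on which $\su$ and $\sv$ are bounded away from zero. For normality they also assume a nonsingular Hessian.

Among later studies, Nandy et al.\ (2019) applied the regular MDPD theory to the skew-normal law, which is the error law of the half-normal SF model. Jana et al.\ (2025) studied asymptotic breakdown points of MDPD estimators, and Stead et al.\ (2023) reviewed robustness in SF analysis. Finite-sample robustness bounds are known for the related Welsch estimator of regression coefficients (Hammouda et al., 2024) and, in Hellinger distance, for $\rho$-estimators in general models (Baraud et al., 2017). These works do not describe the MDPD estimator when one of the two scales is small.

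Both degenerations are familiar in likelihood theory. At $\su=0$ the likelihood has a stationary point and singular information (Waldman, 1982; Horrace and Wright, 2020), and the ML rate in the half-normal model is $n^{-1/6}$ (Lee, 1993; Rotnitzky et al., 2000). Hallin and Ley (2014) and, for panel SF models with a known inefficiency shape, Zhang (2026) found the scale $n^{-1/8}$ in cases where the third-order signal vanishes. Below, the same exponent arises for a different reason: the third cumulant is present, but it cannot separate $\su$ from an unknown shape parameter. At $\sv=0$ the error density jumps, and likelihood estimators have rate $1/n$ and Poisson-type limits (Chernozhukov and Hong, 2004). The closest work on the transition to this case is by Amiri and Dachian (2021, 2026). For likelihood estimation of the location of a smoothed jump of known width $\tau$ in a Poisson intensity, they found the rate $\sqrt{\tau/n}$ and a change of regime at $\tau\asymp1/n$.

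This study treats the MDPD estimator over the whole range $0\le\lambda\le\infty$, with all parameters unknown. We prove consistency without bounds on the scales. We then show that the estimator, with any fixed tuning parameter, attains the best possible rate at every parameter value and every small contamination level, although it is told neither. Finally, we find its limit laws and the exact range in which they are normal. We are not aware of an earlier bound of this kind for any estimator of these models.

Section 2 defines the estimator and states the results. Section 3 concludes, and the Appendix contains the proofs.

\section{Robust estimation without bounds on the scales}

\subsection{The MDPD estimator for SF models}
The model is
\begin{equation}\label{model}
Y=g(X,\beta)+\sv Z-\su W,
\end{equation}
where $X$, $Z\sim N(0,1)$ and $W$ are independent. We consider three cases.
\begin{itemize}
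\item[] [NH] $W\sim N^+(0,1)$.
\item[] [NE] $W\sim Exp(1)$.
\item[] [NT] $W\sim N^+(\zeta,1)$, where $\zeta$ is unknown and lies in a given compact interval $I$ of positive length.
\end{itemize}
Put $\mu=\zeta\su$ under [NT], so that $\su W\sim N^+(\mu,\su^2)$, and put $\mu=0$ otherwise. References to $\zeta$ are to be ignored under [NH] and [NE]. The parameter is $\theta=(\beta,\mu,\su,\sv)$, and the parameter space $\Theta$ allows all $\su,\sv\ge0$ with $\sigma:=(\su^2+\sv^2)^{1/2}>0$.

Let $f_\theta$ be the density of $\sv Z-\su W$. It is normal if $\su=0$. If $\su>0$, then
\begin{equation}\label{dens}
f_\theta(e)=\exp\{\ell(e)\}\,\Phi(\xi),\qquad \xi=-\pi_1e/\sv+\pi_2\sv,
\end{equation}
where $\phi$ and $\Phi$ are the standard normal density and distribution function, $\Phi(z/0):=\one\{z\ge0\}$, and
\[
\begin{array}{llll}
\ell(e)=\log\dfrac{\phi((e+\mu)/\sigma)}{\sigma\Phi(\zeta)}, &\pi_1=\su/\sigma, &\pi_2=\zeta/\sigma &\text{for [NT], and for [NH] with }\zeta=0,\\[3mm]
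\ell(e)=\dfrac e\su+\dfrac{\sv^2}{2\su^2}-\log\su, &\pi_1=1, &\pi_2=-1/\su &\text{for [NE].}
\end{array}
\]
Fix $\A>0$. An MDPD estimator $\hat\theta$ is any minimizer over $\Theta$ of
\[
H_n(\theta)=\int f_\theta^{1+\A}(e)\,de-\Big(1+\frac1\A\Big)\frac1n\sum_{i=1}^nf_\theta^\A\big(Y_i-g(X_i,\beta)\big).
\]

\subsection{Strong consistency}
In this subsection the model may be misspecified. We assume {\bf A1} and one of {\bf A2} and {\bf A2$'$}.
\begin{enumerate}
\item[\bf A1.] The $(X_i,Y_i)$ are i.i.d., and the conditional law of $Y$ given $X$ has no atoms.
\item[\bf A2.] $g(x,\beta)=\beta^Tx$ with $\beta\in\R^q$, the first coordinate of $X$ is $1$, and $P(b^TX=0)=0$ for all $b\ne0$.
\item[\bf A2$'$.] $\beta$ ranges over a compact set, and $g(x,\beta)$ is continuous in $\beta$.
\end{enumerate}

\begin{thm}\label{T1}
Assume {\bf A1} and either {\bf A2} or {\bf A2$'$}. The set $\Theta^*_\A$ of minimizers of $H:=\E H_n$ is nonempty and compact. Almost surely, $\hat\theta$ exists for all large $n$ and its distance to $\Theta_\A^*$ tends to zero.
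\end{thm}

\noindent{\bf Remark 1.} If $\Theta^*_\A$ is a single point with positive scales, $\hat\theta$ eventually lies in any given neighborhood of it. The normality theorem of Song et al.\ (2017) then applies to the unrestricted estimator, and its conditions are needed only locally.

\subsection{Finite-sample accuracy and robustness}
From now on we assume {\bf A2} and the following condition.
\begin{enumerate}
\item[\bf A3.] $\|X\|\le M$, and the uncontaminated observations are i.i.d.\ from (\ref{model}).
\end{enumerate}
An \emph{$\eps$-contaminated sample} results from replacing at most $\eps n$ observations by arbitrary points $(x,y)$ with $x_1=1$ and $\|x\|\le M$. The replacement may depend on the whole sample. Let $d=3$ under [NH] and [NE], and $d=4$ under [NT]. For $t\ge1$ put $\bar\lambda=\min(\lambda,1)$ and
\[
\delta=\sqrt{\frac tn}+\eps,\qquad
R=\min\Big\{\bar\lambda+\delta^{1/3},\ \frac{\delta}{\bar\lambda^{\,d-1}}\Big\},\qquad
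R'=\sqrt{\frac t{n\lambda}}+\frac tn+\eps .
\]
In the next two theorems, the constants $c,C>0$ depend only on $\A$, $I$, $M$ and the law of $X$.

\begin{thm}\label{T2}
Let $\theta\in\Theta$ be the true parameter, and let $\delta\le c$. With probability at least $1-e^{-t}$, for every $\eps$-contaminated sample, $H_n$ attains its minimum and every minimizer satisfies
\[
\|\hat\theta-\theta\|\le C\sigma R .
\]
If $\lambda\ge1$, then on the same event
\[
\|\hat\beta-\beta\|+|\hat\sigma_v-\sv|\le C\sigma R'.
\]
\end{thm}

Neither rate can be improved at any point of $\Theta$.

\begin{thm}\label{T3}
Let $t=1$ and $\delta\le c$. For every $\theta\in\Theta$ there are a $\theta'\in\Theta$ with $c\sigma R\le\|\theta'-\theta\|\le C\sigma R$ and a rule of $\eps$-contamination with the following property. The law of the contaminated sample from $\theta$ is within total variation distance $1/2$ of the law of a clean sample from $\theta'$. Hence every estimator has error at least $\|\theta'-\theta\|/2$, with probability at least $1/4$, under one of the two laws. If $\lambda\ge1$, the same holds with $R'$ in place of $R$, for a $\theta'$ that differs from $\theta$ only in the intercept.
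\end{thm}

\noindent{\bf Remark 2.} The maximum of $R$ over $\lambda$ is of order $\delta^{1/d}$. For the error relative to $\sigma$, the minimax rate is therefore $n^{-1/6}+\eps^{1/3}$ under [NH] and [NE], and $n^{-1/8}+\eps^{1/4}$ under [NT]. Under [NT] the hardest case is $\lambda\asymp\delta^{1/4}$ rather than $\lambda=0$. When there is no noise, the frontier is estimated at rate $1/n+\eps$, even if the outliers lie above it.

\subsection{Asymptotic distributions}
Let the sample of size $n$ be uncontaminated, with true parameter $\theta_n\to\theta_*\in\Theta$. The estimator is regression and scale equivariant, so any parameter sequence reduces to this form after normalization and passage to a subsequence. Under [NT], assume also that $\zeta_n\to\zeta_*$, an interior point of $I$. For a parameter vector $\vartheta$ and $f=f_\theta(y-\beta^TX)$, define at $\theta_*$
\[
J_\vartheta=\E\int f^{\A-1}\pa_\vartheta f\,\pa_\vartheta f^T\,dy,\qquad
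K_\vartheta=\operatorname{Var}\big(f^{\A-1}\pa_\vartheta f\big|_{y=Y}\big).
\]

For bounded $\lambda$ we use the centered parametrization of Azzalini (1985), extended by a fourth cumulant. Let $c_j=c_j(\zeta)$ be the $j$th cumulant of $W$, and let $\iota=(1,0,\dots,0)^T\in\R^q$. Put
\[
m=\beta-\su c_1\iota,\qquad \omega^2=\sv^2+c_2\su^2,\qquad s=\su/\omega,\qquad \kappa_j=s^jc_j,\qquad \chi=c_4/c_3^{4/3}.
\]
Let $\eta=(m,\omega,\kappa)$, where $\kappa=\kappa_3$ if $d=3$ and $\kappa=(\kappa_3,\kappa_4)$ if $d=4$. The Appendix shows that $\eta$ determines $\theta$ and that $\pa_\eta f$ extends continuously to $\su=0$.

\begin{thm}\label{T4}
Suppose that $\sigma_{v,*}>0$, $\sqrt n\,\kappa_{3,n}\to a_3$ and $\sqrt n\,\kappa_{3,n}^{4/3}\to a_4$, where $a_3,a_4\in[0,\infty]$. Then $J_\eta$ and $K_\eta$ are positive definite, and
\[
\sqrt n(\hat\eta-\eta_n)\ \tod\ \argmin_{w\in\mathcal T}\,(w-G)^TJ_\eta(w-G),\qquad G\sim N(0,J_\eta^{-1}K_\eta J_\eta^{-1}).
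\]
Here $\mathcal T$ is defined by $w_{\kappa_3}\ge-a_3$ and, under [NT], by the further constraint $w_{\kappa_4}\in a_4\{\chi(I)-\chi(\zeta_*)\}$. A constraint with $a_j=\infty$ is void.
\end{thm}

For $\lambda_n\to\infty$, let $p=f_{\theta_*}(0)$ be the height of the limiting jump. Let $\gamma=(\su,\zeta)$ under [NT] and $\gamma=\su$ otherwise. Put
\[
\Gamma_b=\E\int\binom Xz\binom Xz^{T}\Phi^{b-1}(-z)\phi^2(z)\,dz,\qquad
C_\A=\int\big[\Phi^{1+\A}(z)-\one\{z\ge0\}\big]dz .
\]

\begin{thm}\label{T5}
Suppose that $\tau_n:=\sigma_{v,n}\to0$.
\begin{enumerate}
\item[(i)] If $n\tau_n\to\infty$, then $\sqrt{np/\tau_n}\,(\hat\beta-\beta_n,\hat\sigma_v-\tau_n)\tod N(0,\Gamma_\A^{-1}\Gamma_{2\A}\Gamma_\A^{-1})$.
\item[(ii)] If $np\tau_n\to r\in[0,\infty)$, then $np(\hat\beta-\beta_n,\hat\sigma_v)$ converges in distribution to the almost surely unique minimizer over $\R^q\times[0,\infty)$ of
\[
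\Lambda(u,v)=u^T\E X+C_\A v-\Big(1+\frac1\A\Big)\sum_i\Big[\Phi^\A\Big(\frac{u^Tx_i-z_i}v\Big)-\one\{z_i\le0\}\Big],
\]
where $\{(x_i,z_i)\}$ is a Poisson process with intensity $P_X(dx)\,\Phi(-z/r)\,dz$.
\end{enumerate}
In both cases $\sqrt n(\hat\gamma-\gamma_n)\tod N(0,J_\gamma^{-1}K_\gamma J_\gamma^{-1})$. The convergence is joint, and the two limits are independent.
\end{thm}

\noindent{\bf Remark 3.} The set $\mathcal T$ is the whole space exactly when $n\lambda_n^{2d}\to\infty$, and the limit in Theorem \ref{T5}(ii) lies in a half-space. The limit in these theorems is thus a nonsingular normal law if and only if
\[
n^{-1/(2d)}\ll\lambda_n\ll n .
\]
At a fixed interior point, the delta method gives the normality theorem of Song et al.\ (2017) for the present setting, with the nonsingularity of the Hessian now proved.\\

\noindent{\bf Remark 4.} Under [NH] or [NE] with $a_3<\infty$, Theorem \ref{T4} gives
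\[
n^{1/6}\frac{\hat\sigma_u}{\sigma_n}\tod\Big\{\frac{\max(0,a_3+G_{\kappa_3})}{c_3}\Big\}^{1/3},\qquad
\operatorname{Var}G_{\kappa_3}=\frac{(1+\A)^5(6+12\A+15\A^2)}{(1+2\A)^{7/2}}.
\]
Indeed, by (\ref{herm}) below, the variance is $36\int k^2\phi^{1+2\A}/(\int k^2\phi^{1+\A})^2$ with $k(z)=z^3-3z/(1+\A)$.

\section{Conclusion}
The MDPD estimator needs no bounds on the scales of an SF model. It adapts to the amounts of noise, inefficiency and contamination, and its normal approximation holds in an explicit range of $\lambda$. Theorems \ref{T2}--\ref{T5} require a linear frontier, bounded inputs, a model that is correct before contamination and, under [NT], a bounded ratio $\mu/\su$. We have not obtained sharp rates without these conditions.

\section{Appendix}
We write $A\les B$ if $A\le CB$, and the constants $c,C>0$ may change from line to line. Let $h_\theta=f_\theta^\A$, let $P_n$ be the empirical measure of the observed sample, and let $P_\theta$ be the law of $(X,Y)$ in (\ref{model}). When a function $k_\theta(e)$ is integrated against a measure on $(x,y)$, it is evaluated at $e=y-g(x,\beta)$.\\

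\noindent{\bf Proof of Theorem \ref{T1}}\\
If $\sigma=1$, one of the two scales is at least $2^{-1/2}$. So $f_\theta$ is the convolution of a density bounded by $Ce^{-|e|}$ with a law that has a bounded exponential moment. By scaling and Jensen's inequality,
\begin{equation}\label{tail}
f_\theta(e)\les\sigma^{-1}\exp(-c|e|/\sigma),\qquad \int f_\theta^{1+\A}\asymp\sigma^{-\A}.
\end{equation}
The map $(\theta,e)\mapsto f_\theta(e)$ is upper semicontinuous, and it is continuous except where $\sv=e=0$. Hence $H_n$ is lower semicontinuous and $H$ is continuous.

Let $\Delta_n=\sup_{\beta,w}|(P_n-P)\{y\le g(x,\beta)+w\}|$. Then $\Delta_n\to0$ almost surely. Under {\bf A2}, the sets form a VC class. Under {\bf A2$'$}, the index $(\beta,w)$, with $w\in[-\infty,\infty]$, ranges over a compact set, and by {\bf A1} the indicator is almost surely continuous at each index. This gives finitely many $L_1$ brackets of any size. The density $f_\theta$ is log-concave and left-continuous, so $h_\theta$ has total variation at most $C\sigma^{-\A}$. Integration by parts gives
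\begin{equation}\label{unif}
|H_n(\theta)-H(\theta)|\les\sigma^{-\A}\Delta_n .
\end{equation}

For $\su=0$, fixed $\beta$ and $\sv\to\infty$, we have $\sigma^\A H\to\int\phi^{1+\A}-(1+1/\A)\phi^\A(0)<0$. Fix $\theta_1$ with $H(\theta_1)<0$. We exclude three regions.
\begin{itemize}
\item By {\bf A1} and dominated convergence, $\E\sup_wP(|Y-w|\le r\mid X)\to0$ as $r\to0$. By (\ref{tail}), $\sigma^\A Ph_\theta\to0$ uniformly as $\sigma\to0$. So there is $\sigma_0>0$ such that $H>0$ and $H_n\ge(c-C\Delta_n)\sigma^{-\A}$ for $\sigma<\sigma_0$.
\item As $\sigma\to\infty$, $Ph_\theta\to0$ uniformly.
\item Under {\bf A2}, compactness of the sphere gives $\sup_{\|b\|=1}P(|b^TX|\le r)\to0$ as $r\to0$. Hence $Ph_\theta\to0$ as $\|\beta\|\to\infty$, uniformly for $\sigma$ in compact subsets of $(0,\infty)$.
\end{itemize}
Thus $H\ge H(\theta_1)/2$ outside a compact set. If $\Delta_n$ is small, (\ref{unif}) shows that $H_n>H_n(\theta_1)$ outside that set. On the set itself $|H_n-H|\les\Delta_n$, and the theorem follows.\hfill$\Box$\\

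The first lemma shows that skewness and kurtosis are regular coordinates under [NT]. Its first assertion is due to Sampford (1953).

\begin{lm}\label{Lcum}
For $W\sim N^+(\zeta,1)$ and all $\zeta\in\R$, we have $c_3>0$ and $Q:=4c_4^2-3c_3c_5>0$. In particular, $\chi'=-Q/(3c_3^{7/3})<0$.
\end{lm}
\begin{proof}
The cumulant $c_j$ is the $j$th derivative of $\log\int_0^\infty\exp(\zeta w-w^2/2)\,dw$, so $c_j'=c_{j+1}$. As $x=-\zeta\to\infty$, Watson's lemma applied to this integral and its derivatives gives
\[
c_j=(j-1)!\,x^{-j}-(j+1)!\,x^{-j-2}+O(x^{-j-4}).
\]
Thus $c_3$, $c_4$ and $Q\sim288x^{-10}$ are positive near $-\infty$. Such a function stays positive as long as its derivative is positive at any zero. We use this principle three times.

Put $r=\phi(\zeta)/\Phi(\zeta)$, so that $c_1=\zeta+r$ and $r'=-rc_1$. Let $v=c_2$, $w=rc_1=1-v$, $S=c_1+r$ and $T=v-w$. Then $v,w>0$, $S'=T$ and $T'=2c_3$. Differentiation gives
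\[
c_3=wc_1-vr,\quad c_4=2wv-c_3S,\quad c_5=-c_4S-3c_3T,\quad c_6=-c_5S-4c_4T-6c_3^2,
\]
and therefore $Q'=-SQ+c_4c_5+18c_3^3$. At a zero of $c_3$ we have $c_4>0$, so $c_3>0$ everywhere. Consequently $T$ increases, $w$ decreases and $S$ is convex. For $\zeta\le0$ we have $T\le1-4/\pi<0$, so $c_5>0$ at any zero of $c_4$. Hence $c_4>0$ on $(-\infty,0]$.

At a zero of $Q$ we have $3c_3Q'=4c_4^3+54c_3^4$. We claim that this is positive for $\zeta\le2$. Only the case $0\le\zeta\le2$ with $c_4<0$ needs proof. Since $r(0)=\sqrt{2/\pi}$ and $0.055<r(2)<0.056$, on this interval $S^4<20$, $0.113<w\le2/\pi$, and so $wv>0.1$. The arithmetic-geometric mean inequality gives
\[
(c_3S)^4=(|c_4|+2wv)^4\ge\tfrac{512}{27}|c_4|^3wv .
\]
Thus $54c_3^4\ge1024|c_4|^3wv/S^4>4|c_4|^3$, as claimed, and $Q>0$ on $(-\infty,2]$.

For $\zeta\ge2$, the identities above give $Q=(c_4+3wv)^2+9(c_3^2T-w^2v^2)$. Here $c_3/(wv)=c_1/v-1/c_1\ge3/2$ and $T\ge T(2)>0.76$, so again $Q>0$.
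\end{proof}

Under {\bf A2} and {\bf A3}, the moments of $P_\theta$ determine $\eta$. By Lemma \ref{Lcum}, $\eta$ determines $\theta$, and the correspondence is a local diffeomorphism where $\su\sv>0$. The function
\[
D(\theta,\theta')=\E\int\Big\{f'^{\,1+\A}-\Big(1+\frac1\A\Big)ff'^{\,\A}+\frac1\A f^{1+\A}\Big\}dy,
\]
where $f$ and $f'$ are the conditional densities under $\theta$ and $\theta'$, is therefore continuous and positive for $\theta\ne\theta'$. For all $\theta$ and $\theta'$,
\begin{equation}\label{basic}
H_n(\theta')-H_n(\theta)=D(\theta,\theta')-(1+1/\A)(P_n-P_\theta)(h_{\theta'}-h_\theta).
\end{equation}

By equivariance, we take the true parameter in the compact set $\mathcal N=\{\theta:\beta=0,\ \sigma=1\}$. Let $\nu$ be $P_n$ minus the true uncontaminated law, and put
\[
F(b)=\nu\big(xx^T\one\{y\le b^Tx\}\big),\qquad \Delta=\sup_b\|F(b)\|.
\]
If $k$ is absolutely continuous, $k'\in L_1$ and $k(\infty)=0$, Fubini's theorem gives
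\begin{equation}\label{parts}
\nu\{xx^Tk(y-b^Tx)\}=-\int k'(w)F(b+w\iota)\,dw .
\end{equation}
The norm of this matrix is at most $\Delta\|k'\|_1$. Since $x_1=1$, the identity also covers the weights $x$ and $1$.

\begin{lm}\label{Lemp}
Let the true parameter be $\theta\in\mathcal N$.
\begin{enumerate}
\item[(a)] For each $r>0$ there is $c_r>0$, free of $\theta$, such that $\Delta\le c_r$ implies that $\hat\theta$ exists and $\|\hat\theta-\theta\|\le r$.
\item[(b)] Let $t\ge1$ and $r_0\ge t/n$. With probability at least $1-e^{-t}$, every $\eps$-contaminated sample satisfies $\Delta\les\delta$ and
\begin{equation}\label{local}
\|F(b)-F(0)\|\le\Delta_0+\Delta_1\|b\|\quad\text{for all }b,
\end{equation}
where $\Delta_1=C\sqrt{t/(nr_0)}$ and $\Delta_0=\Delta_1r_0+C\eps$.
\end{enumerate}
\end{lm}
\begin{proof}
(a) Repeat the proof of Theorem \ref{T1} with $\theta_1=\theta$, for which $H(\theta)=-\A^{-1}\int f_\theta^{1+\A}\le-c$. By (\ref{tail}), the three exclusions are uniform over $\mathcal N$. On the remaining compact set, $D(\theta,\theta')$ is bounded away from zero when $\|\theta'-\theta\|\ge r$.

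(b) Consider a VC-subgraph class with a bounded envelope $\bar k$, and a clean sample. Then $\E\sup_k|\nu k|\les(P\bar k^2/n)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). By the inequality of Bousquet (2002), for $t'\ge1$,
\[
\sup_k|\nu k|\les(t'P\bar k^2/n)^{1/2}+t'/n\quad\text{with probability at least }1-e^{-t'}.
\]
Taking $t'=2t$, and noting that $\Delta$ is bounded, we get $\Delta\les\sqrt{t/n}$. For $\|b\|\le2^jr_0$, the entries of $xx^T(\one\{y\le b^Tx\}-\one\{y\le0\})$ have the envelope $M^2\one\{|y|\le2^jMr_0\}$, whose second moment is at most $C2^jr_0$. Taking $t'=2^{j+1}t$ gives the bound $C2^j\sqrt{r_0t/n}$ for each $j\ge0$. The failure probabilities sum to less than $e^{-t}$. Finally, contamination changes $F$ by at most $C\eps$.
\end{proof}

\noindent$\bullet$ {\it Noise scale bounded away from zero}

\begin{lm}\label{Lmom}
The following statements hold uniformly on compact subsets of $\{\theta\in\Theta:\sv>0\}$.
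\begin{enumerate}
\item[(a)] With $e=y-m^Tx$, we have $\pa_\eta\log f=(xk_1(e),k_2(e),k_3(e))$, where the $k_j$ depend on $(\omega,\kappa)$. These functions and their derivatives in $e$ extend continuously to $\su=0$ and are polynomially bounded in $e$.
\item[(b)] Any two sufficiently close values $\eta,\eta'$ are joined within the parameter space by a path of length at most $C\|\eta'-\eta\|$, along which $\kappa_3$ is monotone.
\item[(c)] $J_\eta$ and $K_\eta$ are continuous in $\eta$ and positive definite, and
\[
D(\theta,\theta')=\tfrac{1+\A}2(\eta'-\eta)^TJ_\eta(\eta'-\eta)+o(\|\eta'-\eta\|^2).
\]
\end{enumerate}
\end{lm}
\begin{proof}
(a) We have $\sv f_\theta(\sv z)=\phi(z)\,\E\exp(-\lambda zW-\lambda^2W^2/2)$. Derivatives of the logarithm of this expectation in $(z,\lambda,\zeta)$ are polynomials, with bounded coefficients, in $z$ and the moments of the correspondingly tilted law of $W$. Since $-\lambda z-\lambda^2w\le z^2/(4w)$, the tilted log-density has slope at most $-1/2$ for $w\ge C+z^2/2$. Its moments are therefore polynomially bounded in $z$.

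It follows that the log-density $L(z,s,\zeta)$ of $(Y-m^TX)/\omega$ is smooth up to $s=0$, with polynomially bounded derivatives. The characteristic function of this variable at $t$ is $\exp\{-t^2/2-\kappa_3(it)^3/6+\kappa_4(it)^4/24+O(s^5)\}$. By (\ref{tail}) we may differentiate the Fourier integral in $s$, which identifies the Taylor coefficients of $L$:
\begin{equation}\label{herm}
L=\log\phi(z)-\frac{\kappa_3}6(z^3-3z)+\frac{\kappa_4}{24}(z^4-6z^2+3)+s^5L_1(z,s,\zeta).
\end{equation}
Here $L_1$ and its derivatives are polynomially bounded. If $d=3$, then $\pa_{\kappa_3}=(3c_3s^2)^{-1}\pa_s$. If $d=4$, then
\begin{equation}\label{jac}
\binom{s\pa_s}{\pa_\zeta}=\begin{pmatrix}3c_3&4c_4\\ c_4&c_5\end{pmatrix}\binom{s^3\pa_{\kappa_3}}{s^4\pa_{\kappa_4}},
\end{equation}
and the determinant $-Q$ is bounded away from zero on $I$. In both cases, $\pa_{\kappa_j}L$ equals the coefficient of $\kappa_j$ in (\ref{herm}) plus $s$ times a function that is polynomially bounded together with its $z$-derivatives. Derivatives in $m$ and $\omega$ reduce to derivatives in $z$. This proves (a).

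(b) Move $(m,\omega)$ linearly, and likewise $\kappa$ if $d=3$. If $d=4$, the constraint on $\kappa$ is locally $\kappa_3\ge0$, $\kappa_4\in\kappa_3^{4/3}\chi(I)$. Start from the point with the larger $\kappa_3$, and keep $\zeta$ fixed until the other value of $\kappa_3$ is reached. This curve has bounded slope. Then change $\kappa_4$ alone.

(c) Fix $m_0$ and put $e_0=Y-m_0^TX$. At $m=m_0$, the Jacobian in $\eta$ of the mean of $(XY,e_0^2,\dots,e_0^d)$ is block triangular. Its diagonal blocks are $\E XX^T$, $2\omega$, $-\omega^3$ and, if $d=4$, $\omega^4$. Hence $w^T\pa_\eta f\equiv0$ forces $w=0$, and $J_\eta$ is positive definite. So is $K_\eta$, because $f^{\A-1}\pa_\eta f$ tends to zero as $|y|\to\infty$. Continuity follows from (a) and (\ref{tail}). By (a) and (b), the gradient of $D(\theta,\cdot)$ at $\eta'$ is
\[
(1+1/\A)(P_{\theta'}-P_\theta)\pa_\eta h_{\theta'}=(1+\A)J_\eta(\eta'-\eta)+o(\|\eta'-\eta\|).
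\]
Integration along the path in (b) gives the expansion.
\end{proof}

\noindent$\bullet$ {\it Inefficiency scale bounded away from zero}\\

Here we use the coordinates $(\beta,\sv,\gamma)$ on a compact box in which $\su>0$ and $\sv\ge0$. For a pair $\theta,\theta'$ in the box, write
\[
\tau=\sv,\qquad \rho=\|\beta'-\beta\|+|\sv'-\sv|,\qquad a=\|\gamma'-\gamma\|,
\]
and read $\rho/(\tau+\rho)$ as $0$ when $\rho=0$.

In (\ref{dens}), $\pi_1$, $\pi_2$ and the coefficients of $\ell$ are smooth in $(\sv^2,\gamma)$. Also $\pi_1\ge c$, and $\pi_1=1$ at $\sv=0$. Fix $b>0$. Let $\pa$ be a derivative of any fixed order in $(e,\sv,\gamma)$ that contains $j$ differentiations in $e$ or $\sv$. For $\sv>0$,
\begin{equation}\label{der}
|\pa f_\theta^b(e)|\les\exp(-c|e|)+\sv^{-j}\exp(-c|e|/\sv).
\end{equation}
To see this, expand by Leibniz's rule. The term in which $\Phi^b(\xi)$ is not differentiated is a polynomial in $e$ times $f_\theta^b$, and (\ref{tail}) applies. Every other term contains a derivative of $\Phi^b$, which is $O(\exp(-c\xi^2))$. Its other factors are at most $C\sv^{-j}\exp(C|e|/\sv)$. Integrating (\ref{der}) gives, also at $\sv=0$ by continuity,
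\begin{equation}\label{tv}
\|P_{\theta'}-P_\theta\|_{TV}\les a+\rho .
\end{equation}

\begin{lm}\label{Lcurv}
On the box, $a^2+\rho^2/(\tau+\rho)\les D(\theta,\theta')$.
\end{lm}
\begin{proof}
Let $b=(1+\A)/2$. The ratio of $u^{1+\A}-(1+1/\A)u^\A+1/\A$ to $(u^b-1)^2$ extends to a positive continuous function on $[0,\infty]$. Hence
\[
\E\int\big\{f_{\theta'}^b(y-\beta'^TX)-f_\theta^b(y-\beta^TX)\big\}^2dy\les D(\theta,\theta').
\]
Put $N^2=a^2+\rho^2/(\tau+\rho)$, and suppose that $D/N^2\to0$ along a sequence of pairs. We translate so that $\beta=0$, and pass to subsequences freely. Since $D\to0$, both members of the pair have the same limit $\theta_*$. If $\sigma_{v,*}>0$, this contradicts Lemma \ref{Lmom}(c). So $\bar\tau:=\tau+\rho\to0$, and $\rho/N\le\bar\tau^{1/2}\to0$.

For $y\in[-2,-1]$, the density is continuously differentiable in the parameters up to $\sv=0$. By Fatou's lemma, any limit $w$ of $(\gamma'-\gamma)/N$ satisfies $w^T\pa_\gamma\ell=0$ on this interval. The components of $\pa_\gamma\ell$ are nonzero polynomials of different degrees, so $w=0$. Thus $N^2\sim\rho^2/\bar\tau$ and $a=o(\rho/\bar\tau)$. It follows that
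\[
B(x,z)=(\bar\tau/\rho)\big\{f^b_{\theta'}(\bar\tau z-\beta'^Tx)-f_\theta^b(\bar\tau z)\big\}
\]
tends to zero in $L_2(P_X\otimes dz)$. By (\ref{der}), replacing $\gamma'$ by $\gamma$ does not change the pointwise limit of $B$. Let $p=f_{\theta_*}(0)$.

If $\rho/\bar\tau$ has a positive limit, then $(\beta',\sv',\tau)/\bar\tau\to(u,v,r)$ with $(u,v)\ne(0,r)$. In this case $B$ converges almost everywhere to a positive multiple of $\Phi^b((u^Tx-z)/v)-\Phi^b(-z/r)$. If $\rho/\bar\tau\to0$, then $(\beta',\sv'-\tau)/\rho\to(u,v)\ne0$, and $B\to p^b(\Phi^b)'(-z)(u^Tx+vz)$. By {\bf A2}, neither limit vanishes almost everywhere. This contradicts Fatou's lemma.
\end{proof}

\begin{lm}\label{Linc}
Suppose that (\ref{local}) holds. For $k=h$ and for each component $k$ of $\pa_\gamma h$, on the box,
\[
|\nu(k_{\theta'}-k_\theta)|\les\Delta(a+\rho)+\frac\rho{\tau+\rho}\big\{\Delta_0+\Delta_1(\|\beta\|+\tau+\rho)\big\}.
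\]
\end{lm}
\begin{proof}
We may assume that $\sv,\sv'>0$. Otherwise add $(\sqrt r\,\iota,r)$ to $(\beta,\sv)$ and to $(\beta',\sv')$, and let $r\downarrow0$; the integrands converge boundedly at every point. By (\ref{parts}) and (\ref{der}), changing $\gamma$ alone costs at most $C\Delta a$. So let $\gamma'=\gamma$.

If $\tilde k$ is a derivative of $h$ with $j$ differentiations in $e$ or $\sv$, then $\int\pa_e\tilde k=0$. We may therefore replace $F$ by $F-F(0)$ in (\ref{parts}). Using $\Delta$ for the first term in (\ref{der}) and (\ref{local}) for the second, we obtain
\begin{equation}\label{nuder}
\|\nu(xx^T\tilde k_\theta)\|\les\Delta+\sv^{-j}\{\Delta_0+\Delta_1(\|\beta\|+\sv)\}.
\end{equation}
If $\rho\le\tau/2$, the lemma follows by integrating (\ref{nuder}), with $j=1$, along the segment from $\theta$ to $\theta'$.

Let $\rho>\tau/2$. Since $\pa_eh=\A\ell'h+\exp(\A\ell)\,\pa_e\Phi^\A(\xi)$, we can write $\pa_ek=k_1+k_2$, where
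\[
\|k_1\|_1+\|\pa_ek_1\|_1+\|\pa_{\sv}k_1\|_1\les1,\qquad |k_2(e)|\les\sv^{-1}\exp(-c|e|/\sv).
\]
Then $\nu k_\theta=-\int(k_1+k_2)(w)\{F_{11}(\beta+w\iota)-F_{11}(0)\}\,dw$. By (\ref{local}), the $k_2$ part is at most $C\{\Delta_0+\Delta_1(\|\beta\|+\tau+\rho)\}$ at both $\theta$ and $\theta'$. The $k_1$ part has $\sv$-derivative $O(\Delta)$. Its $\beta$-gradient is $-\nu\{xk_1(y-\beta^Tx)\}$, which is $O(\Delta)$ by (\ref{parts}). This part thus changes by at most $C\Delta\rho$. Since $\rho/(\tau+\rho)>1/3$, the lemma follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T2}}\\
Let $\theta\in\mathcal N$ and $\tau=\sv$. We work on the event of Lemma \ref{Lemp}(b) with $r_0=\tau+L_0t/n$, where $L_0\ge1$ is a constant chosen below. If $c$ is small, Lemma \ref{Lemp}(a) shows that $\hat\theta$ exists and is as close to $\theta$ as required.

\emph{The case $\lambda\le1$.} By Lemma \ref{Lmom}(a), (\ref{tail}) and (\ref{parts}), we have $\|\nu\,\pa_\eta h\|\les\Delta$. Integrate along the path of Lemma \ref{Lmom}(b), and use (\ref{basic}) and Lemma \ref{Lmom}(c). This gives
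\begin{equation}\label{etarate}
\|\hat\eta-\eta\|^2\les D(\theta,\hat\theta)\les\Delta\|\hat\eta-\eta\|,\qquad\text{so}\quad\|\hat\eta-\eta\|\les\delta.
\end{equation}
The same argument works on any bounded range of $\lambda$. Now $s\asymp\lambda$ and
\[
\theta=\big(m+\omega sc_1\iota,\ \omega s\zeta,\ \omega s,\ \omega(1-c_2s^2)^{1/2}\big).
\]
The bound on $\hat\kappa_3$ gives $\hat s\les s+\delta^{1/3}$, so $\|\hat\theta-\theta\|\les s+\delta^{1/3}$. Let $c'$ be a small constant. If $\delta\ge c's^d$, then $s+\delta^{1/3}\les\delta/s^{d-1}$, and we are done. If $\delta<c's^d$, then $\kappa_3\asymp s^3$ along the path. By (\ref{jac}), or directly if $d=3$, we get $|\log(\hat s/s)|+|\hat\zeta-\zeta|\les\delta/s^d$. Hence $\|\hat\theta-\theta\|\les\delta/s^{d-1}$.

\emph{The case $\lambda\ge1$.} Now $\tau\asymp1/\lambda$. Define $a$ and $\rho$ for the pair $\theta,\hat\theta$. By (\ref{basic}), Lemmas \ref{Lcurv} and \ref{Linc}, and $\Delta_1\tau\le\Delta_0$,
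\[
a^2+\frac{\rho^2}{\tau+\rho}\les\delta(a+\rho)+\frac{\Delta_0\rho+\Delta_1\rho^2}{\tau+\rho}.
\]
Since $\Delta_1\les L_0^{-1/2}$, a large $L_0$ lets us absorb the term with $\Delta_1$. Also $(a+\rho)^2$ is at most a constant times the left side. Thus $\rho^2\les\delta^2(\tau+\rho)+\Delta_0\rho$, and
\[
\rho\les\delta\sqrt\tau+\delta^2+\Delta_0\les R'\les\delta .
\]
To bound $a$, compare $\hat\theta$ with the point $\tilde\theta$ whose coordinates are $(\hat\beta,\hat\sigma_v,\gamma)$. By (\ref{der}), $\sup|h_{\hat\theta}-h_{\tilde\theta}|\les a$. Now (\ref{basic}), (\ref{tv}) and the same two lemmas give
\[
a^2\les D(\tilde\theta,\hat\theta)\les|(\nu+P_\theta-P_{\tilde\theta})(h_{\hat\theta}-h_{\tilde\theta})|\les(\delta+\rho)a .
\]
Hence $a\les\delta=R$.\hfill$\Box$\\

\noindent{\bf Proof of Theorem \ref{T3}}\\
We use the usual two-point method for contaminated data; compare Chen et al.\ (2018). It suffices to find a $\theta'$ at the stated distance for which one of two conditions holds.

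The first is that the square roots of the densities of $P_\theta$ and $P_{\theta'}$ are within $L_2$ distance $1/(2\sqrt n)$. Then the clean samples are already within total variation distance $1/2$. The second is that $\|P_\theta-P_{\theta'}\|_{TV}\le\eps/2$. Then we couple the samples optimally, one observation at a time. By Markov's inequality they differ in at most $\eps n$ places with probability at least $1/2$, and on that event the first sample is replaced by the second.

Let $\theta\in\mathcal N$, and let $c'$ be a small constant. For $\lambda\le1$, Lemma \ref{Lmom} bounds both distances by $C\|\eta'-\eta\|$. So one of the conditions holds if $\|\eta'-\eta\|\les c'\delta$. In that case $\|\theta'-\theta\|\les R$, as in the previous proof. Keep $m$ and $\omega$ fixed.
\begin{itemize}
\item If $d=3$ or $s\le\delta^{1/3}$, keep $\zeta$ and put $s'^3=s^3+c'\delta$. Then $s'-s\asymp\min(\delta^{1/3},\delta/s^2)\asymp R$.
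\item Otherwise keep $\kappa_3$, and move $\zeta$ within $I$ by $c'\min(1,\delta/s^4)$. Then $|\kappa_4'-\kappa_4|\les c'\delta$, while
\[
|\mu'-\mu-\zeta'(\su'-\su)|=\su|\zeta'-\zeta|\asymp R .
\]
\end{itemize}

For $\lambda\ge1$, increase $\su$ by $c'\delta$, keeping $(\beta,\sv,\zeta)$ fixed. By (\ref{der}), both distances are at most $Cc'\delta$. For the last assertion, shift the intercept by $r=c'R'$. By (\ref{der}) and (\ref{tv}), the total variation distance is at most $Cr$, and the squared $L_2$ distance of the root densities is at most $C\min(r,\lambda r^2)$. The second condition holds if $\eps$ is the largest term of $R'$, and the first holds otherwise.\hfill$\Box$\\

\noindent{\bf Proof of Theorem \ref{T4}}\\
Take $\theta_n\in\mathcal N$. Then $\Delta=O_P(n^{-1/2})$, and $\sqrt n(\hat\eta-\eta_n)$ is tight by (\ref{etarate}). Moreover,
\[
\|\nu(\pa_\eta h_\theta-\pa_\eta h_{\theta_*})\|\le o(1)\,\Delta\qquad\text{as }\eta\to\eta_* .
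\]
Indeed, by Lemma \ref{Lmom}(a), a small change of $(\omega,\kappa)$ changes $k'$ in (\ref{parts}) by $o(1)$ in $L_1$. A change of $m$ is handled by differentiating once more in $m$ and applying (\ref{parts}).

By (\ref{basic}) and Lemma \ref{Lmom}, uniformly over bounded $w$ for which $\eta=\eta_n+w/\sqrt n$ is admissible,
\[
n\{H_n(\theta)-H_n(\theta_n)\}=(1+\A)\big\{\tfrac12w^TJ_\eta w-w^TG_n\big\}+o_P(1),
\]
where $G_n=\A^{-1}\sqrt n\,\nu\,\pa_\eta h_{\theta_*}$. The summands are bounded and $P_{\theta_n}\to P_{\theta_*}$ in total variation, so $G_n\tod N(0,K_\eta)$.

If $\sigma_{u,*}>0$, every bounded set of $w$ is eventually admissible. Otherwise the constraints are $w_{\kappa_3}\ge-\sqrt n\,\kappa_{3,n}$ and, under [NT],
\[
w_{\kappa_4}\in\sqrt n\,(\kappa_{3,n}+w_{\kappa_3}/\sqrt n)^{4/3}\chi(I)-\sqrt n\,\kappa_{3,n}^{4/3}\chi(\zeta_n).
\]
Since $\kappa_{3,n}\to0$, the two coefficients differ by $o(1)$ for bounded $w$. By Lemma \ref{Lcum}, $\chi(\zeta_*)$ is interior to $\chi(I)$. Hence every limit of admissible points lies in $\mathcal T$, and every point of $\mathcal T$ is such a limit. The set $\mathcal T$ is closed and convex, so the limiting quadratic has a unique minimizer on it, which is continuous in the linear coefficient. The theorem now follows from tightness, as in Chernoff (1954) and Andrews (1999).\hfill$\Box$\\

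\noindent{\bf Proof of Theorem \ref{T5}}\\
Take $\theta_n\in\mathcal N$, write $\tau=\tau_n$, and define $a,\rho$ for the pair $\theta_n,\hat\theta$. Let $b_n=\sqrt{\tau/n}+1/n$, which is $o(n^{-1/2})$. Theorem \ref{T2} and Lemma \ref{Lemp}(b), with $r_0=\tau+t/n$, give
\[
a+\Delta=O_P(n^{-1/2}),\qquad \rho+\Delta_0+\Delta_1(\tau+\rho)=O_P(b_n).
\]
In any coordinate in which $\hat\theta$ is interior, the first-order condition is $(P_n-P_{\hat\theta})\pa h_{\hat\theta}=0$, that is,
\begin{equation}\label{foc}
\nu\,\pa h_{\hat\theta}=(P_{\hat\theta}-P_{\theta_n})\,\pa h_{\hat\theta}.
\end{equation}
This applies to $\gamma$ with probability tending to one. By Lemma \ref{Linc}, the left side is then $\nu\,\pa_\gamma h_{\theta_n}+o_P(n^{-1/2})$. By (\ref{der}) and (\ref{tv}), the right side is $\A\{J_\gamma+o_P(1)\}(\hat\gamma-\gamma_n)+O(\rho)$. The components of $\pa_\gamma\ell$ are linearly independent, so $J_\gamma$ is positive definite. So is $K_\gamma$, because $\pa_\gamma h$ vanishes at $-\infty$. Hence
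\begin{equation}\label{gam}
\sqrt n(\hat\gamma-\gamma_n)=(\A J_\gamma)^{-1}\sqrt n\,\nu\,\pa_\gamma h_{\theta_n}+o_P(1),
\end{equation}
and the central limit theorem gives the limit of $\hat\gamma$.

\emph{Part (i).} Here $\rho/\tau=o_P(1)$, so (\ref{foc}) also applies to $\psi_\theta=\tau\,\pa_{(\beta,\sv)}h_\theta$. Integrating (\ref{nuder}) along the segment from $\theta_n$ to $\hat\theta$ gives
\[
\nu(\psi_{\hat\theta}-\psi_{\theta_n})=O_P\big\{\tau(a+\rho)\Delta+(\rho/\tau+a)b_n\big\}=o_P(\sqrt{\tau/n}).
\]
On this segment, at $y=\tau z$, formula (\ref{dens}) yields
\[
\psi_\theta\to\A p^\A\Phi^{\A-1}(-z)\phi(z)\binom xz,\qquad \tau\,\pa_{(\beta,\sv)}f\to p\,\phi(z)\binom xz .
\]
By (\ref{der}), both functions are bounded by $C\{\tau\exp(-c\tau|z|)+\exp(-c|z|)\}$. The convergence therefore holds in $L_2(P_X\otimes dz)$, and
\[
(P_{\hat\theta}-P_{\theta_n})\psi_{\hat\theta}=\{\A p^{1+\A}\Gamma_\A+o_P(1)\}\binom{\hat\beta}{\hat\sigma_v-\tau}+O_P(\tau a).
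\]
Also $\tau^{-1}\operatorname{Var}\psi_{\theta_n}\to\A^2p^{1+2\A}\Gamma_{2\A}$ and $\operatorname{Cov}(\psi_{\theta_n},\pa_\gamma h_{\theta_n})=O(\tau)$. The matrices $\Gamma_b$ are positive definite by {\bf A2}. Since $\psi_{\theta_n}$ is bounded and $n\tau\to\infty$, Lindeberg's theorem applies jointly to $\sqrt{n/\tau}\,\nu\psi_{\theta_n}$ and (\ref{gam}). This proves (i), including independence.

\emph{Part (ii): convergence of the criterion.} Let $p_n\to p$ be the height of the jump at $(\sv,\gamma)=(0,\gamma_n)$. Put $z_i=np_nY_i$ and $(\beta,\sv)=(u,v)/(np_n)$. The tight sequence $\hat w_n=np_n(\hat\beta,\hat\sigma_v)$ minimizes
\[
\Lambda_n(u,v)=np_n^{-\A}\{H_n(\beta,\sv,\hat\gamma)-H_n(0,0,\hat\gamma)\}.
\]
The following estimates are uniform over bounded $(u,v)$. The substitution $e=-\sv z$ shows that the integral term of $H_n$ contributes $C_\A v+o_P(1)$. Let $\ell$ and $\ell_0$ refer to $(\sv,\hat\gamma)$ and $(0,\hat\gamma)$, and let $e_i=Y_i-\beta^TX_i$. The $i$th difference of the values of $h$ is
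\[
\exp\{\A\ell(e_i)\}\big[\Phi^\A(\xi_i)-\one\{z_i\le0\}\big]+\big[\exp\{\A\ell(e_i)\}-\exp\{\A\ell_0(Y_i)\}\big]\one\{Y_i\le0\}.
\]
By Taylor's formula and the law of large numbers, the sum of the second terms converges in probability to
\[
-\frac{u^T\E X}p\int_{-\infty}^0(f_{\theta_*}^\A)'f_{\theta_*}=-\frac{\A p^\A}{1+\A}\,u^T\E X .
\]
It thus contributes $u^T\E X$ to $\Lambda_n$. The first terms with $|z_i|>\log n$ sum to $O(n\exp(-c\log^2n))$. There are $O_P(\log n)$ others. Uniformly, each differs by $O_P(n^{-1/2})$ from $p_n^\A[\Phi^\A((u^TX_i-z_i)/v)-\one\{z_i\le0\}]$.

The points $(X_i,z_i)$ have intensity $P_X(dx)\,p_n^{-1}f_{\theta_n}(z/(np_n))\,dz$. On the window $z\ge-\log n$, this differs from the stated intensity by $o(1)$ in total variation. Each observation falls in the window with probability $O(n^{-1}\log n)$. By the Poisson approximation to the binomial, the sample can be coupled with the limiting process so that the two agree on the window with probability tending to one. Under this coupling, $\sup_{\mathcal K}|\Lambda_n-\Lambda|=o_P(1)$ for every compact $\mathcal K$.

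It follows that $P(\inf_{\mathcal K}\Lambda=\inf\Lambda)\ge\liminf_nP(\hat w_n\in\mathcal K)$. The function $\Lambda$ is lower semicontinuous, so it attains its minimum almost surely, and $\Lambda(\hat w_n)=\min\Lambda+o_P(1)$. If the minimizer is unique, tightness gives the asserted convergence. The Poisson process can be constructed from the observations in the window and independent randomness. Given those observations, the others are i.i.d.\ with a law within $O(n^{-1}\log n)$ of $P_{\theta_n}$. The sum in (\ref{gam}) therefore has the same limit conditionally, which gives independence.

\emph{Part (ii): uniqueness.} We perturb one point at a time, an idea related to that of Cox (2020). For an integer $j$, condition on the points outside $\{|z|\le j\}$, on the number of points inside, and on their marks $x_i$. The remaining $z_i$ are independent and have densities. As a function of a single $z_i$, $\inf\Lambda$ is finite and monotone on each side of zero, so it is differentiable almost everywhere. Thus, almost surely, it is differentiable in every $z_i$ at the realized configuration. If $(u,v)$ is a minimizer and $\pa_{z_i}\Lambda(u,v)$ exists, this derivative equals $\pa_{z_i}\inf\Lambda$, because $\Lambda(u,v)-\inf\Lambda$ is nonnegative and vanishes there.

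For $v>0$ the derivative is $(1+1/\A)v^{-1}(\Phi^\A)'((u^Tx_i-z_i)/v)$, which is positive for all $i$. For $v=0$ it is zero for all but finitely many $i$. So two minimizers $(u,v)$ and $(u',v')$ have either $v,v'>0$ or $v=v'=0$.

In the first case let $z_i\to-\infty$. Since $\log(\Phi^\A)'(z)\sim-z^2/2$ as $z\to\infty$, we get $v=v'$. Since $(\Phi^\A)'$ is eventually strictly decreasing, $u^Tx_i=u'^Tx_i$ for all but finitely many $i$. These $x_i$ span $\R^q$, so $u=u'$.

In the second case, $\E X$ lies in the span of those $x_i$ for which $u^Tx_i=z_i$. Otherwise a small move of $u$ would lower $u^T\E X$ without changing the sum. By {\bf A2}, almost surely any $q$ of the vectors $\E X,x_1,x_2,\dots$ are linearly independent. Hence $u$ solves $u^Tx_i=z_i$, $i\in\mathcal A$, for some set $\mathcal A$ of $q$ indices. Moreover $u^T\E X=\sum_{i\in\mathcal A}l_iz_i$, where the $l_i$ are nonzero and depend only on the marks. If $u'\ne u$, its index set differs from $\mathcal A$, and equality of the minima requires $(u-u')^T\E X\in(1+1/\A)\mathbb Z$. For each pair of distinct index sets, this quantity is a nontrivial linear form in variables with a joint density. The event therefore has probability zero.\hfill$\Box$\\

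\noindent{\bf References}
\begin{description}
\item Aigner, D., Lovell, C. A. K. and Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. {\it Journal of Econometrics}, {\bf 6}, 21--37.
\item Amiri, A. and Dachian, S. (2021). On smooth change-point location estimation for Poisson processes. {\it Statistical Inference for Stochastic Processes}, {\bf 24}, 499--524.
\item Amiri, A. and Dachian, S. (2026). Extension of likelihood ratio analysis method to Skorokhod $M_1$ topology (with application to Poissonian smooth change-point model). arXiv:2609.15585.
\item Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary. {\it Econometrica}, {\bf 67}, 1341--1383.
\item Azzalini, A. (1985). A class of distributions which includes the normal ones. {\it Scandinavian Journal of Statistics}, {\bf 12}, 171--178.
\item Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. {\it Inventiones Mathematicae}, {\bf 207}, 425--517.
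\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika}, {\bf 85}, 549--559.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. {\it Comptes Rendus Math\'ematique}, {\bf 334}, 495--500.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. {\it Annals of Statistics}, {\bf 46}, 1932--1960.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. {\it Annals of Mathematical Statistics}, {\bf 25}, 573--578.
\item Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. {\it Econometrica}, {\bf 72}, 1445--1480.
\item Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. {\it Annals of Statistics}, {\bf 48}, 584--606.
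\item Hallin, M. and Ley, C. (2014). Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. {\it Bernoulli}, {\bf 20}, 1432--1453.
\item Hammouda, I., Ndaoud, M. and Seghouane, A.-K. (2024). Robust regression under adversarial contamination: theory and algorithms for the Welsch estimator. arXiv:2412.19183.
\item Horrace, W. C. and Wright, I. A. (2020). Stationary points for parametric stochastic frontier models. {\it Journal of Business and Economic Statistics}, {\bf 38}, 516--526.
\item Jana, S., Roy, S., Basu, A. and Ghosh, A. (2025). Asymptotic breakdown point analysis of the minimum density power divergence estimator under independent non-homogeneous setups. arXiv:2508.12426.
\item Lee, L.-F. (1993). Asymptotic distribution of the maximum likelihood estimator for a stochastic frontier function model with a singular information matrix. {\it Econometric Theory}, {\bf 9}, 413--430.
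\item Nandy, A., Basu, A. and Ghosh, A. (2019). Robust inference for skewed data in health sciences. arXiv:1909.10285.
\item Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. {\it Bernoulli}, {\bf 6}, 243--284.
\item Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. {\it Annals of Mathematical Statistics}, {\bf 24}, 130--132.
\item Song, J., Oh, D. and Kang, J. (2017). Robust estimation in stochastic frontier models. {\it Computational Statistics and Data Analysis}, {\bf 105}, 243--267. arXiv:1507.07902.
\item Stead, A., Wheat, P. and Greene, W. H. (2023). Robustness in stochastic frontier analysis. {\it Lecture Notes in Economics and Mathematical Systems}, {\bf 692}, 197--228. Cham: Springer.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. New York: Springer.
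\item Waldman, D. M. (1982). A stationary point for the stochastic frontier likelihood. {\it Journal of Econometrics}, {\bf 18}, 275--279.
\item Zhang, X. (2026). Incidental parameters and singular information in panel stochastic frontier models. arXiv:2612.20451.
\end{description}
\end{document}
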